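\documentclass{article}
\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\allowdisplaybreaks

\title{Existence and non-uniqueness of time-consistent portfolios\\
with monotone mean-variance preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open-loop Nash equilibrium portfolios for monotone and strictly monotone mean-variance (MMV and SMMV) preferences, in a complete Brownian market with a deterministic interest rate and a bounded random risk premium.
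Wang, Chen and Liu left the uniqueness of equilibrium open. We show that it fails.
For MMV preferences, we construct a bounded path-dependent risk premium, with almost every path bounded away from zero, under which there is a continuum of equilibria.
For SMMV preferences with a suitable random monotonicity parameter, arbitrarily close to a constant, the premium can be bounded away from zero uniformly, so that all the standing assumptions of those authors hold.
The equilibria are strict. On the first half of the horizon, two of them hold deterministic stock positions whose ratio exceeds a factor prescribed in advance.
We also prove that an equilibrium exists on every finite horizon, for every bounded risk premium and every monotonicity parameter bounded away from one.
It is obtained as a strong limit of backward induction along suitably chosen random partitions.
\end{abstract}

\section{Introduction}

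The mean-variance (MV) criterion of \cite{Markowitz} can rank a payoff below another one that it dominates in every state.
The monotone mean-variance (MMV) preference of \cite{MMRT} is the smallest correction that removes this defect.
The strictly monotone (SMMV) preferences of \cite{WCLC} go further and keep the marginal value of wealth above a random variable $\zeta$, with MMV corresponding to $\zeta=0$.
For an investor who can commit to a plan, MMV and MV lead to the same optimal portfolio in standard continuous market models; see \cite{TZ,SL}.

An investor who cannot commit plays a game against her later selves \cite{Strotz}.
For MV, this game is well understood \cite{BC,HJZ12,BKM}.
In particular, in a complete market with a deterministic interest rate and a bounded random risk premium, the open-loop Nash equilibrium control (ONEC) exists and is unique \cite{HJZ12,HJZ17}.
Much less is known for other law-dependent preferences, and uniqueness is singled out as a hard question in \cite[Section 7]{HJZ21}.
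General verification theorems are given in \cite{LXY}, together with a solution for weighted utility under random coefficients, where the problem reduces to two backward equations.

Wang, Chen and Liu \cite{WCL} formulated the game for MMV and SMMV preferences.
They characterized ONECs by a flow of forward-backward equations, and found an ONEC when all parameters are deterministic.
For a deterministic interest rate, they also derived a nonlocal backward stochastic partial differential equation, proposed it as a route to uniqueness, and left the question open (see the discussion after their Theorem 3.5).
They did not prove existence for random parameters.

There are good reasons to expect uniqueness.
The objective is concave and agrees with MV for uniformly small risks.
Moreover, for MMV, backward induction among finitely many selves has exactly one outcome (Remark \ref{rem:game}).
The closest known examples of multiple equilibria rely on other features.
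In \cite{CLWX}, risk aversion is random with infinite mean, and in \cite{WXZ}, probability weighting varies with time; in both cases the equilibria solve a singular ordinary differential equation.
In \cite{LMW}, multiple feedback equilibria arise from non-exponential discounting and a degenerate diffusion.

This paper answers both questions for a deterministic interest rate and a bounded risk premium. Its contributions are the following.

\emph{Firstly}, we show that the ONEC need not be unique; see Theorem \ref{thm:multi}.
For every constant $\zeta\in[0,1)$, including the MMV case, there is a bounded positive risk premium with a continuum of ONECs.
If $\zeta$ may vary in an arbitrarily short interval, the premium can be taken uniformly positive, and the example then satisfies every standing assumption of \cite{WCL}.
The market can be chosen so that two equilibrium positions differ by any prescribed factor throughout $[0,T/2]$.
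Thus making MV monotone can destroy the uniqueness of its time-consistent solution.

\emph{Secondly}, we identify the mechanism; see Proposition \ref{prop:map}.
We build a finite block of trading periods in which the investor is cautious if her successors are bold, and bold if they are cautious.
Infinitely many shrinking copies of the block accumulate before $T$. There is no last block, so both alternating patterns are equilibria.
The use of a self-similar cascade to produce non-uniqueness is familiar from transport equations \cite{Depauw}.
The multiplicity does not come from indifference: every ONEC is strict (Theorem \ref{thm:char}), so requiring spike deviations to cause a strict loss, in the spirit of \cite{HJ}, removes none of them.

\emph{Finally}, we prove that an ONEC always exists; see Theorem \ref{thm:exist}.
No Markov structure, smoothness, smallness or lower bound is imposed on the risk premium, and $\zeta$ is any nonnegative random variable bounded away from one.
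We approximate by partitions of the horizon, as in \cite{Yong}.
A recent convergence result for such approximations \cite{Desmettre} presupposes a smooth Markov equilibrium.
Here, Theorem \ref{thm:multi} excludes any general estimate that would imply uniqueness.
We obtain strong convergence instead by choosing the partitions in an adapted way.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:char} gives the equilibrium condition.
Sections \ref{sec:multi} and \ref{sec:exist} treat non-uniqueness and existence, and can be read independently.
Section \ref{sec:end} concludes. The proofs are in the appendix.

\section{Model and problem formulation}\label{sec:model}

\subsection{Notation}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}_{t\in[0,T]}$.
We write $\E_t$ and $\PP_t$ for conditioning on $\cF_t$, computed with a regular conditional probability.
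The letter $G$ denotes a standard normal variable, and $\Phi$ is its distribution function.
The letter $K$ denotes a constant that may change from line to line.

Let $\mathbb{H}$ be the separable Hilbert space of locally absolutely continuous functions with
$\int_\R(|w|^2+|w'|^2)e^{-|y|}dy<\infty$.
Convergence in $\mathbb{H}$ implies locally uniform convergence.

\subsection{Wealth dynamics}

A control is a progressively measurable process $\pi$ with $\E\int_0^T\pi_t^2dt<\infty$. It represents the amount held in the stock, and the wealth satisfies
\[
dX^\pi_t=r_tX^\pi_tdt+\pi_t\sigma_t(dW_t+\vartheta_tdt),\qquad X_0^\pi=x_0 .
\]
Throughout, $r$ is deterministic and bounded, $\sigma$ and $\vartheta$ are predictable and bounded, and $|\sigma|$ is bounded away from zero.
In \cite{WCL}, $|\vartheta|$ is also bounded away from zero.

\subsection{SMMV objective function}

Let $\theta>0$ and $\delta\in(0,1]$, and let $\zeta$ be $\cF_T$-measurable with $0\le\zeta\le1-\delta$.
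The objective of \cite{WCL} is
\[
J(t,\pi)=\E_t\Big[\lambda_t(1-\zeta)-\frac\theta2\Big(\lambda_t-X_T^\pi-\frac\zeta\theta\Big)_+^2+\zeta X_T^\pi+\frac{\zeta^2-1}{2\theta}\Big],
\]
where the $\cF_t$-measurable variable $\lambda_t$ solves $\E_t[\zeta+(\theta\lambda_t-\theta X_T^\pi-\zeta)_+]=1$.
We use a form of it modelled on the optimized certainty equivalent \cite{BT}. Put
\[
\kappa=1-\zeta\in[\delta,1],\qquad f(y)=(y+\kappa)_+-\kappa,\qquad F(y)=\int_0^yf(z)dz .
\]
For $X\in L^2(\cF_T)$, martingale representation in $\mathbb{H}$ gives
\begin{equation}\label{eq:M}
M_t(y):=\E_t[f(y-X)]=M_0(y)+\int_0^tZ_s(y)dW_s,\qquad Z\in L^2(dt\otimes d\PP;\mathbb{H}).
\end{equation}
The function $M_t$ is convex, nondecreasing and $1$-Lipschitz, and
$y-\E_tX\le M_t(y)\le\E_t(y+1-X)_+-\delta$.
It therefore has a unique zero $\ell_t$, which is continuous in $t$. Set
\[
u_t(y)=M_t(\ell_t+y),\qquad D_t=\E_t[F(\ell_t-X)]=\min_y\E_t[F(y-X)].
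\]
For $X=\theta X_T^\pi$, substitution gives $\ell_t=\theta\lambda_t-1$ and
\begin{equation}\label{eq:J}
\theta J(t,\pi)=\E_tX-D_t .
\end{equation}

\subsection{Time-inconsistent control problem}

\begin{definition}[\cite{HJZ12,WCL}]
A control $\pi$ is an ONEC if, for a.e.\ $t\in[0,T)$ and every $\xi\in L^2(\cF_t)$,
\[
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\big(J(t,\pi)-J(t,\pi+\xi1_{[t,t+\varepsilon)})\big)\ge0\quad\text{a.s.}
\]
We call it strict if the inequality is strict on $\{\xi\neq0\}$.
\end{definition}

\section{Characterization for ONEC}\label{sec:char}

The equivalence below is \cite[Theorem 3.3]{WCL} for deterministic $r$.
We give a short proof that also covers degenerate $\vartheta$ and yields strictness.

\begin{theorem}\label{thm:char}
A control $\pi$ is an ONEC if and only if $X=\theta X_T^\pi$ satisfies
\begin{equation}\label{eq:E}
Z_t(\ell_t)=-\vartheta_t,\qquad dt\otimes d\PP\text{-a.e.}
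\end{equation}
Every ONEC is strict. For every solution $X\in L^2(\cF_T)$ of \eqref{eq:E}, there is exactly one ONEC $\pi$ such that $\theta X_T^\pi-X$ is constant.
\end{theorem}
\begin{proof}See Appendix \ref{pf:char}.\end{proof}

We shall also need a lower bound on the slope of $u_t$.

\begin{lemma}\label{lem:slope}
Let $X\in L^2(\cF_T)$, let $\tau$ be a stopping time, and put $B_\tau=2+4D_\tau$. The left derivative of $u_\tau$ satisfies
\[
u_\tau'(y)=\PP_\tau(X-\kappa<\ell_\tau+y)\ge B_\tau^{-1}\big(\delta+\min\{u_\tau(y),0\}\big)_+^2,\qquad y\in\R .
\]
\end{lemma}
\begin{proof}See Appendix \ref{pf:slope}.\end{proof}

\section{Non-uniqueness of ONEC}\label{sec:multi}

\begin{theorem}\label{thm:multi}
Fix $T$, $\theta$, $x_0$, a constant $r$ and a constant $\sigma>0$. Let $L>1$, and let $\zeta_0,\iota\ge0$ with $\zeta_0+\iota<1$.
There exist an $\cF_T$-measurable $\zeta$ with values in $[\zeta_0,\zeta_0+\iota]$ and a bounded predictable $\vartheta$ with the following properties.
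\begin{itemize}
\item Almost surely, $\inf_t\vartheta_t>0$. If $\iota>0$, then $\vartheta$ is bounded below by a positive constant.
\item There are two strict ONECs $\pi^0,\pi^1$ that are deterministic on $[0,T/2]$ and satisfy $\pi^1_t\ge L\pi^0_t>0$ there.
\item There is $t_*\in(0,T/2)$ such that, for every $A\in\cF_{t_*}$, some strict ONEC equals $\pi^11_A+\pi^01_{A^c}$ on $(t_*,T]$. In particular, there is a continuum of ONECs.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{pf:multi}.\end{proof}

The MMV case is $\zeta_0=\iota=0$. The rest of this section states the ingredients of the construction.

\subsection{Profiles and stages}

The behavior of later selves enters \eqref{eq:E} before time $t$ only through $\ell_t$ and the function $u_t$. This suggests solving the equation piece by piece.

A \emph{profile} is a convex, nondecreasing, Lipschitz function $w$ with $w(0)=0$ and $w(-1)<0$.
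Let $\cW$ be the set of profiles, and put $\|w\|=\sup_y|w(y)|/(1+y^2)$.
Convergence and compactness in $\cW$ refer to this norm, and always include a common bound on the Lipschitz constants.
Under such a bound, norm convergence is the same as locally uniform convergence.

A \emph{stage} $(h,w)$ consists of a duration $h>0$ and an $\cF_h$-measurable terminal profile $w$ taking at most two values.
For $\Lambda\in L^2(\cF_h)$, define $Z$ and $\ell$ from $M_t(y)=\E_t[w(y-\Lambda)]$ as in \eqref{eq:M}.
We say that $\Lambda$ \emph{solves} the stage if
\[
\ell_0=0\qquad\text{and}\qquad Z_t(\ell_t)=-1\quad\text{a.e.\ on }[0,h]\times\Omega .
\]
We then call $M_0\in\cW$ the \emph{initial profile}.
Write $(\sS_\mu w)(y)=\mu w(y/\mu)$.
After Brownian rescaling, $\mu\Lambda$ solves $(\mu^2h,\sS_\mu w)$, with initial profile $\sS_\mu M_0$.

For deterministic $w$, let $w_v(y)=\E[w(y+\sqrt vG)]$, let $y_v$ be its zero, and put $p(v)=w_v'(y_v)$ for $v>0$.
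The next lemma extends the deterministic solution of \cite[Theorem 5.1]{WCL} to an arbitrary terminal profile; compare also \cite[Section 4]{LXY}.

\begin{lemma}[Gaussian stages]\label{lem:gauss}
For deterministic $w\in\cW$ and $h>0$, the equation $\int_0^{v(t)}p(v)^2dv=h-t$ has a unique solution $v(t)$ for each $t\in[0,h]$. The stage $(h,w)$ is solved by
\[
\Lambda=\int_0^hg_tdW_t-y_{v(0)},\qquad g_t=\frac1{p(v(t))},
\]
and $\int_t^hg_s^2ds=v(t)$. The initial profile is $\sH_hw:=w_{v(0)}(y_{v(0)}+\cdot)$.
With $\sH_0w=w$, the map $(h,w)\mapsto\sH_hw$ is continuous. For fixed $h$, so is $w\mapsto\Lambda\in L^2$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:gauss}.\end{proof}

\begin{lemma}[Short stages]\label{lem:short}
Let $\mathcal{C}\subset\cW$ be a compact set of $C^2$ functions with uniformly bounded second derivatives.
There are $\bar h,K>0$ such that, for $h\le\bar h$, $A\in\cF_h$ and $w^0,w^1\in\mathcal{C}$, the stage $(h,w^01_{A^c}+w^11_A)$ has a solution $\Lambda(w^0,w^1)$ with $\E\Lambda^2\le Kh$.
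For fixed $h$ and $A$, these solutions can be chosen so that, whenever $(w^0_k,w^1_k)$ converges, a subsequence of $\Lambda(w^0_k,w^1_k)$ converges in $L^2$ to a solution of the limiting stage.
\end{lemma}
\begin{proof}See Appendix \ref{pf:short}.\end{proof}

The initial profile of a short stage is close to $\PP(A^c)w^0+\PP(A)w^1$.
We thus have two operations on profiles: the maps $\sH_h$ and, approximately, convex combinations.

\subsection{An alternating map}

Let $N$ be large, and put
\[
q=e^{-2N},\qquad\varrho=\sqrt3/2,\qquad\mathsf{i}(y)=y,\qquad\mathsf{k}(y)=y+e^{7N}(y-5)_+ .
\]
Define $\mathsf{R}:\cW\to\cW$ in three steps:
\begin{equation}\label{eq:R}
\begin{aligned}
w^{(1)}&=\sH_{4/(2N)}\big((1-q)\sS_\varrho w+q\,\mathsf{k}\big),\\
w^{(2)}&=\sH_{4/(2N)}\big((1-q)\sS_\varrho w+q\,w^{(1)}\big),\\
\mathsf{R}w&=\sH_{15/(2N)}\big((1-q)\,\mathsf{i}+q\,w^{(2)}\big).
\end{aligned}
\end{equation}
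Let
\[
\phi_x(y)=\E\big(y+\sqrt{x/(2N)}\,G\big)_+,\qquad\psi_{s,d}(y)=y+e^N\phi_{d^2-s}(y-d).
\]
With $I_0=[\frac32,\frac52]$ and $I_1=[6,8]$, set
\[
\mathcal{A}_i(\alpha)=\big\{w\in\cW:\ \|w-\psi_{s,d}\|\le\alpha\text{ for some }s\in I_i,\ d\in[4,6]\big\}.
\]

\begin{proposition}\label{prop:map}
Let $L>1$. For all sufficiently large $N$, the following hold.
\begin{itemize}
\item For $i=0,1$, the map $\mathsf{R}$ sends $\mathcal{A}_i(1/N)$ into $\mathcal{A}_{1-i}(1/(2N))$.
\item For any $w^i\in\mathcal{A}_i(1/N)$, $i=0,1$, there is $h_0\in(0,5/(2N)]$ such that the integrands $g^i$ of the Gaussian stages $(h_0,w^i)$ satisfy $g^1_0>Lg^0_0$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{pf:map}.\end{proof}

\begin{remark}
The slope $p$ acts as the investor's effective risk aversion.
Starting from $\psi_{s,d}$, it stays near one until a variance of $s/(2N)$ has been added, and then becomes very large.
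So $s$ is the risk budget that later selves leave to earlier ones.
Rescaling reduces this budget to $3s/4$, but \eqref{eq:R} uses it twice.
As $N\to\infty$, the map $\mathsf{R}$ acts on budgets by
\[
s\longmapsto10-2\min\{4,3s/4\}.
\]
This map has the unstable fixed point $4$ and the attracting cycle $2\leftrightarrow7$.
The two phases of the cycle give the two equilibria.
\end{remark}

\subsection{Terminal markets}

It remains to produce $\mathsf{i}$ and $\mathsf{k}$ from the actual preference. Put $\eta=1/(2+2e^{7N})$.

\begin{lemma}\label{lem:leaf}
Fix $N,\zeta_0,\iota$. For $\mu\in(0,1]$, $\tau\in[0,T/2]$ and $\mathsf{j}\in\{\mathsf{i},\mathsf{k}\}$, there are $\zeta\in[\zeta_0,\zeta_0+\iota]$, a premium $\vartheta$ on $[\tau,T]$ and $X\in L^2$, all depending only on the increments of $W$ after $\tau$, such that:
\begin{itemize}
\item equation \eqref{eq:E} holds on $[\tau,T]$, and $\ell_\tau=0$;
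\item $u_\tau=\eta\sS_\mu\mathsf{j}_\mu$, where $\mathsf{j}_\mu\in\cW$ is independent of $\tau$, is $\eta^{-1}$-Lipschitz, and tends to $\mathsf{j}$ as $\mu\downarrow0$;
\item $\vartheta$ and $\E X^2$ are bounded uniformly in $(\mu,\tau)$, and $\vartheta\ge c(\mu)>0$, where $c(\mu)$ can be taken independent of $\mu$ if $\iota>0$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{pf:leaf}.\end{proof}

\section{Existence of ONEC}\label{sec:exist}

Let $\D_k=\{jT2^{-k}:0\le j\le2^k\}$.
A \emph{partition of order $k$} is a finite sequence of stopping times $0=\tau_0\le\dots\le\tau_n=T$ such that each $\tau_{i+1}$ is $\cF_{\tau_i}$-measurable and each point of $\D_k$ is identically equal to some $\tau_i$.
Let $\mathcal{E}$ be the stochastic exponential of $-\delta^{-1}\int\vartheta dW$.
We approximate \eqref{eq:E} by
\begin{equation}\label{eq:scheme}
\ell_0=0,\qquad M_{\tau_{i+1}}(\ell_{\tau_i})=\delta\Big(\frac{\mathcal{E}_{\tau_{i+1}}}{\mathcal{E}_{\tau_i}}-1\Big),\quad0\le i<n .
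\end{equation}

\begin{lemma}\label{lem:scheme}
For every partition of order $k$, system \eqref{eq:scheme} has a unique solution $X\in L^2(\cF_T)$.
For $j\le k$, $h=T2^{-j}$ and $t\in\D_j\setminus\{T\}$, put
$e_t=M_{t+h}(\ell_t)+\int_t^{t+h}\vartheta dW$. Then
\begin{equation}\label{eq:est}
|\E_tX-\ell_t|\le K,\qquad\E|\ell_{t+h}-\ell_t|^4\le Kh^2,\qquad\sum_{t\in\D_j\setminus\{T\}}\E e_t^2\le Kh^{1/4},
\end{equation}
where $K$ depends only on $T$, $\delta$ and the bound on $\vartheta$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:scheme}.\end{proof}

\begin{remark}\label{rem:game}
For MMV, take $\delta=1$. Then \eqref{eq:scheme} equates the marginal value of wealth $1+M_{\tau_{i+1}}(\ell_{\tau_i})$ with the pricing density over $[\tau_i,\tau_{i+1}]$.
This is the first-order condition of the concave problem faced by a self who controls that interval.
So each of these finite games has a single backward-induction outcome, even in the markets of Theorem \ref{thm:multi}.
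\end{remark}

The bounds \eqref{eq:est} do not by themselves give compactness in $L^2$. The following lemma exploits the freedom to choose the partition.
Let $\mathbb{K}$ be a compact metric space. Give $\mathbb{U}_k=\prod_{t\in\D_k}L^0(\cF_t;\mathbb{K})$ the topology of convergence in probability, and let $\mathsf{p}_k$ denote restriction to $\D_k$.
Call $S\subset\mathbb{U}_k$ \emph{stable} if, for all $t\in\D_k$, $A\in\cF_t$ and $z,z'\in S$, some element of $S$ agrees at all times $s\ge t$ with $z$ on $A$ and with $z'$ on $A^c$.
Nothing is required of that element before $t$.

\begin{lemma}\label{lem:compact}
Let $S_k\subset\mathbb{U}_k$ be nonempty and stable, with $\mathsf{p}_kS_{k+1}\subset S_k$ for all $k$.
There are $z^k\in S_k$ such that $z^k_t$ converges in probability for every $t\in\bigcup_j\D_j$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:compact}.\end{proof}

\begin{theorem}\label{thm:exist}
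Under the assumptions of Section \ref{sec:model}, a strict ONEC exists.
More precisely, there are partitions of orders $k=1,2,\dots$ for which the solutions of \eqref{eq:scheme} converge in $L^2$ to a solution of \eqref{eq:E}.
\end{theorem}
\begin{proof}See Appendix \ref{pf:exist}.\end{proof}

\section{Concluding remark}\label{sec:end}

In the complete market considered here, an MMV or SMMV investor always has a strict time-consistent strategy. Unlike an MV investor, she may have many.
The examples use a path-dependent risk premium and very large constants, and are not meant as calibrated models.
They do not concern the case where $\zeta$ is constant and $|\vartheta|$ is also uniformly bounded away from zero.
Random interest rates, incomplete markets and closed-loop equilibria are not treated.

\appendix
\section{Proof of lemmas and theorems}

\subsection{Proof of Theorem \ref{thm:char}}\label{pf:char}

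Put $\gamma_s=\theta\sigma_s\exp(\int_s^Tr_vdv)$. The spike adds
$\chi=\xi\int_t^{t+\varepsilon}\gamma_s(dW_s+\vartheta_sds)$ to $X$.
Let $a=\ell_t-X$ and $\mathcal{B}(b)=F(a+b)-F(a)-f(a)b$, so that $0\le\mathcal{B}(b)\le b^2/2$.
Since $\E_tf(a)=0$, \eqref{eq:J} gives
\begin{equation}\label{eq:expand}
\theta\big(J(t,\pi+\xi1_{[t,t+\varepsilon)})-J(t,\pi)\big)=\E_t[(1+f(a))\chi]-\min_c\E_t\mathcal{B}(c-\chi).
\end{equation}
The first term equals $\xi\E_t\int_t^{t+\varepsilon}\Gamma_s(\ell_t)ds$, where $\Gamma=\gamma(Z+\vartheta(1+M))\in L^2(dt\otimes d\PP;\mathbb{H})$.
For a.e.\ $t$,
\[
\frac1\varepsilon\E_t\int_t^{t+\varepsilon}\big(\|\Gamma_s-\Gamma_t\|_{\mathbb{H}}+|\gamma_s-\gamma_t|^2\big)ds\to0\quad\text{a.s.}
\]
This follows from pathwise Lebesgue differentiation and conditional dominated convergence, because the Hardy--Littlewood maximal function of $\|\Gamma\|_{\mathbb{H}}$ is in $L^2(dt\otimes d\PP)$.
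Hence the first term is $\varepsilon\xi\gamma_t(Z_t(\ell_t)+\vartheta_t)+o(\varepsilon)$.
The minimum in \eqref{eq:expand} lies in $[0,K\xi^2\varepsilon]$.
So \eqref{eq:E} is sufficient, and small rational $\xi$ of both signs show that it is necessary.

For strictness, let $A=\{a+\kappa\ge\delta/2\}$. As $\E_t(a+\kappa)_+=\E_t\kappa\ge\delta$, we have $\PP_t(A)>0$.
On $A$, $\mathcal{B}(b)\ge\frac12(|b|\wedge\frac\delta2)^2$.
For small $\varepsilon$, the minimum is therefore at least
\[
\frac\varepsilon2\inf_c\E_t\big[\PP_{t+\varepsilon}(A)\,(|c-\chi/\sqrt\varepsilon|\wedge1)^2\big].
\]
Both $\PP_{t+\varepsilon}(A)-\PP_t(A)$ and $(\chi-\xi\gamma_t(W_{t+\varepsilon}-W_t))/\sqrt\varepsilon$ tend to zero in conditional $L^1$.
The infimum thus tends to $\PP_t(A)\inf_c\int(|c-\xi\gamma_tx|\wedge1)^2d\Phi(x)$, which is positive when $\xi\ne0$.

Finally, \eqref{eq:E} is unchanged when a constant is added to $X$.
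Since $\vartheta$ is bounded, the standard theory of linear backward equations gives a unique representation $X=c+\int_0^T\gamma_s\pi_s(dW_s+\vartheta_sds)$ with $c\in\R$ and $\pi$ a control. This proves the last assertion.

\subsection{Proof of Lemma \ref{lem:slope}}\label{pf:slope}

We have $(y+\kappa)_+^2\le2+4F(y)$. For $y\le0$, the Cauchy--Schwarz inequality gives
\[
(u_\tau(y)+\delta)_+^2\le\big(\E_\tau(\ell_\tau+y-X+\kappa)_+\big)^2\le u_\tau'(y)\,\E_\tau(\ell_\tau-X+\kappa)_+^2\le u_\tau'(y)B_\tau .
\]
For $y>0$, use $u_\tau'(y)\ge u_\tau'(0)$.

\subsection{Proof of Lemma \ref{lem:gauss}}\label{pf:gauss}

By Jensen's inequality, $y_v$ is nonincreasing in $v$, with $y_0=0$.
The function $p$ is positive and bounded by the Lipschitz constant of $w$.
For $v\ge1$, the centered variable $w(y_v+\sqrt vG)$ is at most $w(-1)<0$ with probability at least $\Phi(-1)$.
The Gaussian inequality $\E|\varphi(G)-\E\varphi(G)|\le\sqrt{\pi/2}\,\E|\varphi'(G)|$ for Lipschitz $\varphi$ (see \cite{Pisier}) then gives $p(v)\ge c/\sqrt v$ with $c>0$.
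Hence $\int_0^\infty p^2=\infty$, and $v(t)$ is well defined.

On $[0,h)$ we have $v'(t)=-g_t^2$, so $\int_t^hg_s^2ds=v(t)$ and $M_t(y)=w_{v(t)}(y-\E_t\Lambda)$.
Therefore $\ell_0=0$ and $Z_t(\ell_t)=-p(v(t))g_t=-1$.

The zero $y_v$ is jointly continuous in $(v,w)$ for $v\ge0$, and $p(v)$ is jointly continuous for $v>0$.
Thus $\int_0^vp^2$ and its inverse in $v$ are jointly continuous, and so is $\sH$.
If $w_k\to w$, the integrands converge pointwise on $[0,h)$ and their $L^2$ norms converge. Hence the solutions converge in $L^2$.

\subsection{Proof of Lemma \ref{lem:short}}\label{pf:short}

We use a contraction in a small BMO ball, as is done for quadratic backward equations in \cite{Tevzadze}. Constants depend only on $\mathcal{C}$.

\emph{Step 1: reformulation.}
Choose $c>0$ with $w'(0)\ge c$ on $\mathcal{C}$, and put $\beta=2\sqrt h/c$, which we take to be at most one.
For $w=w^01_{A^c}+w^11_A$, let $P$ be $w'(0)$ rounded up to a multiple of $\beta$.
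Then $\varphi(y)=w(y)/P-y$ satisfies
\begin{equation}\label{eq:phi}
|\varphi(y)|\le K(\beta+|y|)^2,\qquad|\varphi'(y)|\le K(\beta+|y|),\qquad|\varphi''(y)|\le K .
\end{equation}
Let $P_t=\E_tP$ and $d\tilde\PP=(P/P_0)d\PP$. This density lies between two positive constants.
Let $\tilde W$ be the Girsanov Brownian motion, which has the representation property under $\tilde\PP$.
Write $\mathcal{Z}[\xi]$ for the $\tilde W$-integrand of $\tilde\E_t\xi$.

Consider the complete ball of processes $g$ with
\[
\|g\|_*^2:=\sup_t\Big\|\tilde\E_t\int_t^hg_s^2ds\Big\|_\infty\le\beta^2,
\]
and put $\Lambda_t=\int_0^tg\,d\tilde W$. The John--Nirenberg inequality \cite[Chapter 2]{Kazamaki} gives
\begin{equation}\label{eq:JN}
\tilde\PP_t\Big(\sup_{s\ge t}|\Lambda_s-\Lambda_t|>x\|g\|_*\Big)\le Ke^{-x/K}.
\end{equation}
By Bayes' formula,
\[
M_t(y)=\E_t[w(y-\Lambda_h)]=P_t\big(y-\Lambda_t+\tilde\E_t\varphi(y-\Lambda_h)\big).
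\]
For $|y-\Lambda_t|\le\beta$, the last conditional expectation is $O(\beta^2)$ and its $y$-derivative is $O(\beta)$.
So, for small $h$, we have $|\ell_t-\Lambda_t|\le\beta$.
Subtracting the equations for the zeros associated with $g$ and $\bar g$ gives
\begin{equation}\label{eq:roots}
|(\ell_t-\Lambda_t)-(\bar\ell_t-\bar\Lambda_t)|\le K\beta\|g-\bar g\|_* .
\end{equation}
The bracket in the formula for $M_t$ vanishes at $\ell_t$. By the product rule, $Z_t(\ell_t)=-1$ is therefore equivalent to
\[
g_t=\Theta(g)_t:=P_t^{-1}+\mathcal{Z}_t[\varphi(\cdot-\Lambda_h)](\ell_t).
\]

\emph{Step 2: a diagonal estimate.}
Fix $t$, and let $|\cdot|_m$ be the $L^m$ norm under $\tilde\PP_t$.
Let $k$ be adapted, and suppose that $k^*=\sup_{s\ge t}|k_s|$ satisfies $\tilde\PP_t(k^*\ge x\beta)\le Ke^{-x/K}$.
For an $\mathbb{H}$-valued $\xi$ with all moments,
\[
|\mathcal{Z}_s[\xi](k_s)|\le|\mathcal{Z}_s[\xi(0)]|+\int_{|y|\le k^*}|\mathcal{Z}_s[\xi'(y)]|dy .
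\]
The Minkowski, H\"older and Burkholder--Davis--Gundy inequalities yield
\begin{equation}\label{eq:diag}
\bigg|\Big(\int_t^h\mathcal{Z}_s[\xi](k_s)^2ds\Big)^{1/2}\bigg|_4\le K|\xi(0)|_8+K\int_\R e^{-|y|/(K\beta)}|\xi'(y)|_8dy .
\end{equation}

\emph{Step 3: contraction.}
Subtracting $\Lambda_t$ from both $\Lambda$ and $\ell$ does not change $\Theta(g)$ after $t$. We may thus assume $\Lambda_t=\bar\Lambda_t=0$.
By \eqref{eq:JN}, estimate \eqref{eq:diag} then applies to every $k^\alpha=\alpha\ell+(1-\alpha)\bar\ell$, $\alpha\in[0,1]$.
For the three fields
\[
\xi_0=\varphi(\cdot-\Lambda_h),\qquad\xi_1=\varphi(\cdot-\Lambda_h)-\varphi(\cdot-\bar\Lambda_h),\qquad\xi_2=\varphi'(\cdot-\bar\Lambda_h),
\]
its right side is at most $K\beta^2$, $K\beta\|g-\bar g\|_*$ and $K\beta$, respectively, by \eqref{eq:phi}.
The first bound gives $\|\Theta(g)\|_*\le\beta/2+K\beta^2$. Next,
\[
\Theta(g)_s-\Theta(\bar g)_s=\mathcal{Z}_s[\xi_1](\ell_s)+(\ell_s-\bar\ell_s)\int_0^1\mathcal{Z}_s[\xi_2](k^\alpha_s)d\alpha .
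\]
By \eqref{eq:JN} and \eqref{eq:roots}, $\big|\sup_{s\ge t}|\ell_s-\bar\ell_s|\big|_4\le K\|g-\bar g\|_*$.
H\"older's inequality now gives $\|\Theta(g)-\Theta(\bar g)\|_*\le K\beta\|g-\bar g\|_*$.
For small $h$, $\Theta$ is a contraction of the ball.
At its fixed point, $\Lambda=\Lambda_h-\ell_0$ solves the stage, and $\E\Lambda^2\le Kh$.

\emph{Step 4: limits.}
Suppose $(w^0_k,w^1_k)$ converges. Along a subsequence, the rounded variable $P$ does not depend on $k$.
Use this $P$ for the limiting profile too; \eqref{eq:phi} still holds.
The derivatives of the profiles are uniformly bounded and converge locally uniformly, so
$|\varphi_k-\varphi|+|\varphi_k'-\varphi'|\le o(1)(1+y^2)$.
For fixed $g$, the zeros therefore converge uniformly in $(t,\omega)$.
The decomposition in Step 3, with $\xi_1=(\varphi_k-\varphi)(\cdot-\Lambda_h)$, gives $\Theta_k(g)\to\Theta(g)$.
The contractions are uniform, so their fixed points converge, and the solutions converge in $L^2$.

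\subsection{Proof of Proposition \ref{prop:map}}\label{pf:map}

It suffices to argue along sequences $N\to\infty$ on which the parameters $(s,d)$ of the input profiles converge.
We measure durations and variances in units of $1/(2N)$. Error terms for functions refer to $\|\cdot\|$.
Applying $\sS_\varrho$, smoothing with bounded variance, or translating by a bounded amount increases this norm by at most a bounded factor.
The function $\phi_x(y)$ is increasing in $x$ and $y$, and the normal tail estimate gives
\begin{equation}\label{eq:tail}
N^{-1}\log\phi_x(y)\to-y^2/x\quad\text{locally uniformly in }x>0,\ y<0 .
\end{equation}

\emph{Claim.} Let $a,m>0$, and let $w_N\in\cW$ have the form
\[
w_N=\alpha_N\psi_{s_N,d_N}+e^{mN}\phi_{x_N}(\cdot-c_N)+o(1),
\]
where $(\alpha_N,s_N,d_N,x_N,c_N)\to(1,s,d,x,5)$, $d>0$, $0<s<d^2$ and $m(x+a)<25$.
Then the variance $v_N$ of the Gaussian stage of duration $a$ tends to $\min\{a,s\}$, and its recentering shift tends to zero.
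The same holds if the second term is absent. It also holds, with $s=\infty$, if $\psi_{s_N,d_N}$ is replaced by $\mathsf{i}$.

To prove the claim, let $w_{N,v}$ be $w_N$ smoothed with variance $v$. Let $y_N(v)$ be its zero and $p_N(v)$ its slope there, so that $\int_0^{v_N}p_N^2=a$.
Choose $a'>a$ with $m(x+a')<25$.
By \eqref{eq:tail}, there is $\bar y>0$ such that the smoothed second term tends to zero uniformly for $v\le a'$ and $y\le\bar y$.
Put $y^*(v)=d-\sqrt{d^2-s+v}$. For $v\le a'$ and $y\le\bar y$, \eqref{eq:tail} gives
\[
w_{N,v}(y)\to y\quad\text{if }y<y^*(v),\qquad w_{N,v}(y)\to+\infty\quad\text{if }y>y^*(v).
\]

If $v_0<s$ and $v_0\le a'$, then $y^*(v_0)>0$. Hence $w_{N,v}\to\mathsf{i}$ uniformly near the origin and uniformly in $v\le v_0$.
By convexity, $y_N(v)\to0$ and $p_N(v)\to1$ uniformly in $0<v\le v_0$.
This proves the claim when $a<s$, including $s=\infty$, and gives $\liminf v_N\ge s$ when $s\le a$.

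In the latter case, take $v\in(s,a']$. Then $y_N(v)\to y^*(v)<0$. For $y<y^*(v)$, convexity gives
\[
\liminf_Np_N(v)\ge\lim_N\frac{-w_{N,v}(y)}{y_N(v)-y}=\frac{-y}{y^*(v)-y}.
\]
Letting $y\uparrow y^*(v)$ shows that $p_N(v)\to\infty$. Fatou's lemma now gives $\limsup v_N\le s$.
Finally, $0\ge y_N(v_N)\ge y_N(v)$ for large $N$, and $y^*(v)\to0$ as $v\downarrow s$. The claim follows.

Now let $w\in\mathcal{A}_i(1/N)$ have parameters $(s_N,d_N)\to(s,d)$, and put $v=\min\{4,3s/4\}$.
Write $\tilde\psi=\sS_\varrho\psi_{s_N,d_N}=\psi_{3s_N/4,\varrho d_N}$. Then $\sS_\varrho w=\tilde\psi+o(1)$ and $\|\tilde\psi\|=O(e^N)$.

The first convex combination in \eqref{eq:R} is $(1-q)\tilde\psi+e^{5N}\phi_0(\cdot-5)+o(1)$.
As $5\cdot4<25$, the claim gives
\[
w^{(1)}=e^{5N}\phi_{x_1}(\cdot-c_1)+O(e^N),\qquad x_1\to v,\quad c_1\to5 .
\]
The second combination is therefore $(1-q)\tilde\psi+e^{3N}\phi_{x_1}(\cdot-c_1)+o(1)$.
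As $3(v+4)\le24$, the claim gives
\[
w^{(2)}=e^{3N}\phi_{x_2}(\cdot-c_2)+O(e^N),\qquad x_2\to2v,\quad c_2\to5 .
\]
The third combination is $\mathsf{i}+e^N\phi_{x_2}(\cdot-c_2)+O(e^{-N})$.
As $2v+15\le23$, we obtain
\[
\mathsf{R}w=\mathsf{i}+b_N+e^N\phi_{x_3}(\cdot-c_3)+O(e^{-N}),\qquad x_3\to2v+15,\quad c_3\to5,
\]
where $b_N$ is the last shift.
Evaluating at zero and using \eqref{eq:tail} shows that $b_N$ is exponentially small.
Thus $\mathsf{R}w$ is exponentially close to $\psi_{s',c_3}$, where $s'=c_3^2-x_3\to10-2v$.
This limit lies in $[\frac{25}4,\frac{31}4]$ if $s\in I_0$, and equals $2$ if $s\in I_1$.
In both cases it is interior to $I_{1-i}$. This proves the first assertion.

For the second assertion, apply the claim to $w^i$ with $a=4$ and with $a=5$.
The difference between the two variances tends to $0$ for $i=0$ and to $1$ for $i=1$.
This difference is the integral of $(g^i)^2$ over the first fifth of the stage of duration $5$.
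For large $N$, we therefore have $g^1>Lg^0$ at some time in that fifth.
Let $h_0$ be the duration remaining at that time.

\subsection{Proof of Lemma \ref{lem:leaf}}\label{pf:leaf}

Let $G=(W_T-W_\tau)/\sqrt{T-\tau}$ and $\hat\kappa(x)=1-\zeta_0-\iota\Phi(-x)$, and set $\zeta=1-\hat\kappa(G)$.
Put $z=\Phi^{-1}(\eta)<0$ and $d=5\mu$. Define
\[
U(x)=\begin{cases}
c_0(x-z),&\mathsf{j}=\mathsf{i},\\
d+c_d\big(\min\{x-z,0\}+x_+\big)+d^2(x-z)_+,&\mathsf{j}=\mathsf{k},
\end{cases}
\]
where, for each $d\ge0$, the number $c_d>0$ solves $\E(c_d(z-G)-d)_+=\E\hat\kappa(G)$.
Then $c_d$ decreases to $c_0$ as $d\downarrow0$, and $U$ is Lipschitz uniformly in $\mu\le1$.

Take $X=U(G)+\hat\kappa(G)$. Its second moment is uniformly bounded, and $f(y-X)=(y-U(G))_+-\hat\kappa(G)$.
So $\ell_\tau=0$ and $u_\tau'(y)=\PP(U(G)<y)$.
As $\mu\downarrow0$, $u_\tau'(\mu y)$ tends to $\eta$ when $\mathsf{j}=\mathsf{i}$.
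When $\mathsf{j}=\mathsf{k}$, it tends to $\eta$ for $y<5$ and to $\frac12=\eta(1+e^{7N})$ for $y>5$.
Hence $\mathsf{j}_\mu:=\eta^{-1}\sS_{1/\mu}u_\tau\to\mathsf{j}$.

Define the premium by \eqref{eq:E}, that is,
\[
\vartheta_t=-Z_t(\ell_t)=(T-\tau)^{-1/2}\,\E_t\big[\hat\kappa'(G)+U'(G)1_{\{U(G)<\ell_t\}}\big].
\]
It is uniformly bounded.
Since $F(y)\le y^2/2$ and $X$ is a uniformly Lipschitz function of $G$, we have $D_t\le\frac12\operatorname{Var}_t(X)\le K$.
Lemma \ref{lem:slope} then gives $\PP_t(U(G)<\ell_t)\ge1/K$, so that $\vartheta_t\ge K^{-1}\inf(\hat\kappa'+U')$.
Finally, $U'\ge c_0$ outside $[z,0]$, while on $[z,0]$ we have $U'\ge\min\{c_0,d^2\}$ and $\hat\kappa'\ge\iota\Phi'(z)$.
This gives both lower bounds.

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

Let $\mathcal{K}_i$ be the set of $\eta^{-1}$-Lipschitz members of $\mathcal{A}_i(1/N)$.
By \eqref{eq:tail}, for large $N$ it contains the functions $\psi_{s,d}-\psi_{s,d}(0)$ with $s\in I_i$, $d\in[4,6]$, and its members satisfy $w(-1)\le-\frac12$.
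It is then nonempty and compact. Fix such an $N$ for which Proposition \ref{prop:map} holds.

\emph{Step 1: replacing convex combinations by stages.}
By continuity, there is $c>0$ such that all profiles occurring in \eqref{eq:R}, for $w\in\mathcal{K}_0\cup\mathcal{K}_1$, are at most $-2c$ at $y=-1$.
Let $\cW_c$ be the compact set of $\eta^{-1}$-Lipschitz profiles with $w(-1)\le-c$.
For $h'>0$, the set $\sH_{h'}\cW_c$ satisfies the hypotheses of Lemma \ref{lem:short}, because the smoothing variance is at least $\eta^2h'$.

A \emph{draw} between $w^0,w^1\in\cW_c$ consists of a short stage followed by a Gaussian stage of duration $h'$.
The short stage has duration $h$, event $A=\{W_h<\sqrt h\,\Phi^{-1}(q)\}$, and terminal profile $(\sH_{h'}w^0)1_{A^c}+(\sH_{h'}w^1)1_A$.
The Gaussian stage has terminal profile $w^0$ on $A^c$ and $w^1$ on $A$. We call $A$ the \emph{rare} outcome.
The initial profile of the draw differs from $(1-q)\sH_{h'}w^0+q\sH_{h'}w^1$ by at most $\eta^{-1}\E|\Lambda|\le K(h')\sqrt h$.

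Define $\mathsf{R}_\mu$ by \eqref{eq:R}, with draws in place of the three convex combinations and with $\mathsf{i}_\mu,\mathsf{k}_\mu$ in place of $\mathsf{i},\mathsf{k}$.
All operations preserve the Lipschitz bound $\eta^{-1}$, and $\sH$ is uniformly continuous on compact sets.
Choose $h'$ small, then $h$ small, and $\mu_0$ small.
For all $\mu\le\mu_0$ and $w\in\mathcal{K}_0\cup\mathcal{K}_1$, the intermediate profiles then stay in $\cW_c$, and $\|\mathsf{R}_\mu w-\mathsf{R}w\|\le1/(2N)$.
By Proposition \ref{prop:map},
\begin{equation}\label{eq:swap}
\mathsf{R}_\mu\mathcal{K}_i\subset\mathcal{K}_{1-i},\qquad0<\mu\le\mu_0 .
\end{equation}
Put $\mu_n=\mu_0\varrho^n$. Decrease $\mu_0$ so that $\big(28/(2N)+3h+3h'\big)\sum_{n\ge0}\mu_n^2\le T/2$.

\emph{Step 2: two backward orbits.}
Fix $i\in\{0,1\}$, and read the subscripts of $\mathcal{K}$ modulo two.
For each $m$, choose $w_{m,m}\in\mathcal{K}_{i+m}$, and set $w_{n,m}=\mathsf{R}_{\mu_n}w_{n+1,m}$ for $n<m$.
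By \eqref{eq:swap}, $w_{n,m}\in\mathcal{K}_{i+n}$.
Each application of $\mathsf{R}_{\mu_n}$ involves the same finite number of stages, which we call block $n$.

By compactness, Lemmas \ref{lem:gauss} and \ref{lem:short}, and a diagonal argument, all profiles and stage solutions of every block converge along a subsequence of $m$.
In the limit, every stage is solved, and its terminal profile is the initial profile of its successor, with the rescaling $\sS_\varrho$ between blocks.
The stage solutions are bounded in $L^2$, uniformly in $n$.
The initial profile $w^i$ of block $0$ lies in $\mathcal{K}_i$.
Let $h_0$ be given by Proposition \ref{prop:map} for $w^0,w^1$.

\emph{Step 3: the market.}
The market begins with a period of length $t_1=\mu_0^2h_0$ and then enters block $0$.
Block $n$ runs through \eqref{eq:R} from the last line to the first, with all durations multiplied by $\mu_n^2$:
\begin{enumerate}
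\item A period of length $15/(2N)$ is followed by a draw. On the rare outcome, go to 2. Otherwise, start the terminal market of Lemma \ref{lem:leaf} with parameters $(\mu_n,\mathsf{i})$.
\item A period of length $4/(2N)$ is followed by a draw. On the rare outcome, go to 3. Otherwise, enter block $n+1$.
\item A period of length $4/(2N)$ is followed by a draw. On the rare outcome, start the terminal market with parameters $(\mu_n,\mathsf{k})$. Otherwise, enter block $n+1$.
\end{enumerate}
Each draw is decided by the rescaled Brownian increment over its short stage.
Block $n$ is reached with probability at most $q^n$.
So a terminal market starts almost surely, at a stopping time $\tau\le T/2$ with countably many values.
Set $\vartheta=\eta$ up to $\tau$. Take $\zeta$, and $\vartheta$ after $\tau$, from that terminal market.
The pair $(\vartheta,\zeta)$ is the same for $i=0$ and $i=1$, and it has the bounds stated in the theorem.

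\emph{Step 4: two solutions of \eqref{eq:E}.}
Fix $i$. Treat the opening period as the Gaussian stage $(h_0,w^i)$ at scale $\mu_0$.
To a stage at scale $\mu_n$ with solution $\Lambda$, assign the increment $\mu_n\Lambda$, driven by the rescaled increments of $W$ during that stage.
Replace each of its profiles $w$ by $\eta\sS_{\mu_n}w$.
These profiles are $1$-Lipschitz, they match those of the terminal markets, and the stage equation becomes $Z_t(\ell_t)=-\eta$.

Let $X^i$ be the sum of the increments of all stages visited and the variable $X$ of the terminal market.
Block $n$ contributes at most $K\mu_n$ in $L^2$, so $X^i\in L^2$.

Suppose that a stage starts at time $t$ on a given history of draws, and let $R$ be the part of this sum from $t$ onward.
We claim that $y\mapsto\E_t[f(y-R)]$ is the initial profile of the stage.
Iterate the identity $M_0(y)=\E[w(y-\Lambda)]$ until either a terminal market or block $m$ is reached.
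On paths that reach a terminal market, Lemma \ref{lem:leaf} gives exactly the corresponding part of $\E_t[f(y-R)]$.
The remaining paths have conditional probability tending to zero as $m\to\infty$.
Their contribution to either side vanishes, because $f$ and the profiles are bounded in absolute value by $|y|$, and the partial sums are bounded in $L^2$.
This proves the claim.

Consequently, during any stage, the martingale \eqref{eq:M} of $X^i$ is the martingale of that stage, translated in $y$ by the sum of the earlier increments.
Hence $Z_t(\ell_t)=-\eta$ before $\tau$.
After $\tau$, equation \eqref{eq:E} holds by Lemma \ref{lem:leaf} and the same translation.
Theorem \ref{thm:char} gives a strict ONEC $\pi^i$ for $X^i$.

\emph{Step 5: the portfolios.}
We have $X^i=\int_0^{t_1}g^i_{t/\mu_0^2}dW_t+R^i$, where $R^i$ and the premium after $t_1$ depend only on the increments of $W$ after $t_1$.
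The replication cost of $R^i$ at $t_1$ is thus deterministic.
It follows that $\gamma_t\pi^i_t=g^i_{t/\mu_0^2}$ on $[0,t_1)$, with $\gamma$ as in Appendix \ref{pf:char}.
By continuity of $g^i$, there is $t_0\in(0,t_1)$ such that $\pi^1>L\pi^0>0$ on $[0,t_0]$.

For $t\le t_0$, the profiles $u^i_t$ of $X^i$ are deterministic, and form a compact family with uniformly bounded second derivatives.
Choose $t_*<t_0$ small enough for Lemma \ref{lem:short}.
For $A\in\cF_{t_*}$, let $\Lambda_A$ solve the stage $\big(t_*,\eta^{-1}(u^0_{t_*}1_{A^c}+u^1_{t_*}1_A)\big)$. Then
\[
\Lambda_A+(X^0-\ell^0_{t_*})1_{A^c}+(X^1-\ell^1_{t_*})1_A
\]
solves \eqref{eq:E} on $[0,T]$. Its control equals $\pi^01_{A^c}+\pi^11_A$ after $t_*$.
The events $A=\{W_{t_*}<x\}$, $x\in\R$, give pairwise distinct ONECs.

Finally, let $\varsigma$ be an increasing piecewise linear bijection of $[0,T]$ with $\varsigma(T/2)=t_0$.
The filtration $\{\cF_{\varsigma(t)}\}$ is generated by the Brownian motion $\int_0^t\varsigma'(s)^{-1/2}dW_{\varsigma(s)}$.
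Under this time change, $Z$, $\vartheta$ and $\gamma\pi$ are all multiplied by $\sqrt{\varsigma'}$.
All the properties above are preserved, and $t_0$ becomes $T/2$.

\subsection{Proof of Lemma \ref{lem:scheme}}\label{pf:scheme}

\emph{Step 1: backward induction.}
Let $u$ and $B$ be as in Lemma \ref{lem:slope}. For each $x\in\R$, the equation $u(y)=\delta(e^x-1)$ has a unique solution.
Between $0$ and this solution, $u'\ge\delta^2e^{2\min\{x,0\}}/B$. Hence
\begin{equation}\label{eq:onestep}
|y|\le\frac B\delta(e^{2|x|}-1),\qquad4\int_0^yu\le4B(e^{|x|}-1)^2\le B(\cosh4x-1).
\end{equation}
The last inequality follows from $\sinh2|x|\ge\sqrt2(e^{|x|}-1)$.

Put $x_i=\log(\mathcal{E}_{\tau_{i+1}}/\mathcal{E}_{\tau_i})$ and $K_0=10\|\vartheta\|_\infty^2/\delta^2$.
As $\tau_{i+1}$ is $\cF_{\tau_i}$-measurable, we have $\E_{\tau_i}\cosh4x_i\le e^{K_0(\tau_{i+1}-\tau_i)}$.
Start from $R_n=0$, and set $R_i=R_{i+1}-y_i$, where $y_i$ is the $\cF_{\tau_{i+1}}$-measurable solution of
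\[
\E_{\tau_{i+1}}[f(y_i-R_{i+1})]=\delta(e^{x_i}-1).
\]
Inductively, $\E_{\tau_i}f(-R_i)=0$. By \eqref{eq:onestep}, $B_i=2+4\E_{\tau_i}F(-R_i)$ satisfies $B_i\le\E_{\tau_i}[B_{i+1}\cosh4x_i]$.
Therefore $R_i\in L^2$, and
\begin{equation}\label{eq:B}
B_i\le2e^{K_0(T-\tau_i)},\qquad B_i-\E_{\tau_i}B_{i+1}\le K(\tau_{i+1}-\tau_i).
\end{equation}
Take $X=R_0$. As $X-R_i$ is $\cF_{\tau_i}$-measurable, we have $\ell_{\tau_i}=X-R_i$ and $B_i=2+4D_{\tau_i}$, and \eqref{eq:scheme} holds.
Conversely, for any solution of \eqref{eq:scheme}, the variables $X-\ell_{\tau_i}$ obey this recursion. This gives uniqueness.
The first bound in \eqref{eq:est} follows from \eqref{eq:B} and $F(y)\ge\delta|y|-\delta^2/2$.

\emph{Step 2: oscillation of $\ell$.}
Fix $t\in\D_j\setminus\{T\}$, and let $O_t$ be the maximum of $|\ell_{\tau_i}-\ell_t|$ over the partition points in $[t,t+h]$.
Let $\nu\le\nu'$ be two of these points, selected by stopping indices for $\{\cF_{\tau_i}\}_i$, and put $\Delta=\ell_\nu-\ell_{\nu'}$.
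Lemma \ref{lem:slope} and \eqref{eq:B} give $|u_{\nu'}(y)|\ge(|y|\wedge1)/K$. Thus
\[
\E_\nu[\Delta^2\wedge|\Delta|]\le K\E_\nu\int_0^\Delta u_{\nu'}=K(D_\nu-\E_\nu D_{\nu'})\le Kh .
\]
Take $\nu'$ to be the first point at which $\ell$ is more than $K_1\sqrt h$ away from $\ell_\nu$, or $t+h$ if there is none.
For a large constant $K_1$, such a move occurs with conditional probability at most $\frac12$.
The number $n_t$ of successive such moves therefore satisfies $\PP(n_t\ge m)\le2^{-m}$.
Moreover,
\[
O_t\le(n_t+1)\big(K_1\sqrt h+\max|y_i|\big),
\]
where the maximum is over the steps in $[t,t+h]$.
Each $|x_i|$ is at most the oscillation of $\log\mathcal{E}$ on that interval, so \eqref{eq:onestep} gives $\E\max|y_i|^8\le Kh^4$.
Hence $\E O_t^4\le Kh^2$. This proves the second bound, and $j=0$ gives $\E X^4\le K$.

\emph{Step 3: the error.}
The derivative $\partial_yZ$ is the integrand of the $L^2(\R)$-valued martingale with terminal value $1_{\{X-\kappa<y\}}-1_{\{0<y\}}$.
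This terminal value has squared norm $|X-\kappa|$.
By the Burkholder--Davis--Gundy inequality in Hilbert space, $Q=\int_0^T\|\partial_yZ_s\|^2_{L^2(\R)}ds$ satisfies $\E Q^2\le K$.

On $(\tau_i,\tau_{i+1}]\subset[t,t+h]$, \eqref{eq:scheme} gives $Z_s(\ell_{\tau_i})=-\vartheta_s\mathcal{E}_s/\mathcal{E}_{\tau_i}$. Hence
\[
|Z_s(\ell_t)+\vartheta_s|^2\le2O_t\|\partial_yZ_s\|_{L^2(\R)}^2+K|\mathcal{E}_s/\mathcal{E}_{\tau_i}-1|^2 .
\]
Since $e_t=\int_t^{t+h}(Z_s(\ell_t)+\vartheta_s)dW_s$, we conclude that
\[
\sum_t\E e_t^2\le2\E\big[Q\max_tO_t\big]+Kh\le K\Big(\sum_t\E O_t^4\Big)^{1/4}+Kh\le Kh^{1/4}.
\]

\subsection{Proof of Lemma \ref{lem:compact}}\label{pf:compact}

The proof combines random subsequences \cite[Section 1.6]{FS} with the classical Mittag-Leffler argument for inverse limits.
The use of a family of sets that reproduces itself is related to self-generation in repeated games \cite{APS}.

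\emph{Step 1.} If $S^1\supset S^2\supset\cdots$ are nonempty stable subsets of one space $\mathbb{U}_k$, then $S=\bigcap_n\overline{S^n}$ is nonempty and stable.

Call a tail $(z_s)_{s>t}$, indexed by $\D_k$, \emph{attainable} if it is the limit of the corresponding tails of some $z^n\in S^n$.
We show that it extends to an attainable tail that includes $t\in\D_k$.
Passing to a subsequence, we may assume that the convergence is almost sure.
There are $\cF_t$-measurable indices $n_1<n_2<\cdots$ along which $z^n_t$ converges almost surely.
To obtain them, take finite covers of $\mathbb{K}$ by balls of radii $1,\frac12,\frac13,\dots$, and at each step keep the first ball that contains infinitely many of the remaining terms.
Choose constants $m_j\ge j$ with $\PP(n_j>m_j)\le1/j$.
By finitely many uses of stability, some element of $S^j$ agrees with $z^{n_j\wedge m_j}$ at all times $s\ge t$.
These elements converge in probability at all those times, which gives the extension.

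Starting from the empty tail and extending backward shows that $S\ne\emptyset$.
If $z,z'\in S$ and $A\in\cF_t$, the tail from $t$ onward obtained by pasting $z$ and $z'$ along $A$ is attainable, since each $S^n$ is stable.
Extending it backward shows that $S$ is stable.

\emph{Step 2.} Consider all families $(C_k)$ of nonempty closed stable sets with $C_k\subset\overline{S_k}$ and $\mathsf{p}_kC_{k+1}\subset C_k$.
By Step 1, $(\overline{S_k})$ is one of them.
Each $\mathbb{U}_k$ is a complete separable metric space, so the intersection of a chain of closed subsets equals the intersection of a decreasing sequence from that chain.
Step 1 and Zorn's lemma therefore give a minimal family $(C_k)$.

Restrictions of stable sets are stable. By Step 1, the sets $C_k'=\bigcap_{m\ge k}\overline{\mathsf{p}_kC_m}$ form another such family, contained in $(C_k)$.
Minimality gives $C_k'=C_k$. In particular, $\mathsf{p}_kC_{k+1}$ is dense in $C_k$.

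Metrize $\mathbb{U}_k$ by $\sum_{t\in\D_k}\E[\operatorname{dist}(z_t,z_t')]$.
Choose $z^k\in C_k$ successively, with $\mathsf{p}_kz^{k+1}$ within $2^{-k}$ of $z^k$.
Then each sequence $(z^k_t)_k$ is Cauchy.
Replacing $z^k$ by a point of $S_k$ within $2^{-k}$ completes the proof.

\subsection{Proof of Theorem \ref{thm:exist}}\label{pf:exist}

For a solution of \eqref{eq:scheme}, put $b_t=\E_tX-\ell_t$.
At the points of $\D_k$, the pair $(u_t,b_t)$ takes values in a fixed compact metric space, because $u_t$ is $1$-Lipschitz, $u_t(0)=0$ and $|b_t|\le K$.
Let $S_k$ be the set of families $(u_t,b_t)_{t\in\D_k}$ arising from partitions of order $k$. Clearly $\mathsf{p}_kS_{k+1}\subset S_k$.

The set $S_k$ is stable. Given two partitions, repeat some of their points so that the points of $\D_k$ have the same indices in both. This does not change the solutions.
For $A\in\cF_t$, use $\D_k$ before $t$, and after $t$ use the first partition on $A$ and the second on $A^c$.
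The backward recursion down to $t$ involves only conditioning on $\sigma$-fields that contain $A$.
It therefore produces the pasted values of $(u_s,b_s)$ for $s\ge t$.

By Lemma \ref{lem:compact}, there are solutions $X^k$, of orders $k$, such that $(u^k_t,b^k_t)$ converges in probability at every dyadic time $t$.
Fix $h=T2^{-j}$, and for $t\in\D_j\setminus\{T\}$ put $\Delta_t^k=\ell^k_t-\ell^k_{t+h}$. Then
\[
u^k_{t+h}(\Delta_t^k)=e^k_t-\int_t^{t+h}\vartheta dW,\qquad\E_{t+h}X^k-\E_tX^k=b^k_{t+h}-b^k_t-\Delta_t^k .
\]
By Lemma \ref{lem:slope} and \eqref{eq:B}, the slope of $u^k_{t+h}$ on $[-\delta/2,\delta/2]$ is at least $1/K$.
Distinguishing whether or not both $\Delta_t^k$ and $\Delta_t^m$ lie in this interval, we get
\[
|\Delta_t^k-\Delta_t^m|^2\le K\Big(|e_t^k|^2+|e_t^m|^2+\sup_{|y|\le1}|u^k_{t+h}(y)-u^m_{t+h}(y)|^2+|\Delta_t^k|^4+|\Delta_t^m|^4\Big).
\]
Martingale increments are orthogonal, and $\E X^k=b_0^k$ converges. So \eqref{eq:est} and bounded convergence give
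\[
\limsup_{k,m\to\infty}\E|X^k-X^m|^2\le Kh^{1/4}.
\]
Since $j$ is arbitrary, $X^k$ converges in $L^2$ to some $X$.

For each $t$, we then have $M^k_t\to M_t$ uniformly in $y$, in probability. Hence $\ell^k_t\to\ell_t$ and $e^k_t\to e_t$ in probability.
By Fatou's lemma, the bounds \eqref{eq:est} hold for $X$. Thus
\[
\sum_{t\in\D_j\setminus\{T\}}\E\int_t^{t+h}|Z_s(\ell_t)+\vartheta_s|^2ds=\sum_{t\in\D_j\setminus\{T\}}\E e_t^2\le Kh^{1/4}.
\]
Let $j\to\infty$. As $\ell$ and $Z_s(\cdot)$ are continuous, Fatou's lemma gives \eqref{eq:E}.
Theorem \ref{thm:char} then provides a strict ONEC.

\end{document}
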